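# Huber's minimax problem for truncated-censored regression with symmetrically contaminated normal errors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine the minimax score for M-estimation of a regression function from left truncated and right censored (LTRC) data. The errors are normal with known scale, up to a symmetric contamination of given size whose law may vary arbitrarily with the covariate. The truncation and censoring times have continuous laws, are independent of each other and of the covariate and lifetime, and leave every lifetime a positive chance of being observed.

We prove Huber's minimax identity for a class of scores that also uses the censored records. The minimax score is unique, and under truncation it redescends to zero. It is found explicitly for truncated data, and for censored data when censoring acts only above the regression value. For a Hölder exponent at most one and sufficiently fast polynomial $\alpha$-mixing, we obtain the exact local asymptotic minimax probability of overshoot or undershoot among all estimators. Kernel M-estimators that do not know the truncation and censoring laws come arbitrarily close to it. For one-sample product-limit M-estimators, the minimax identity holds under censoring alone, but fails under truncation alone when the truncation law is strictly increasing and the location is large enough.

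**MATHEMATICS SUBJECT CLASSIFICATION**

62G35; 62G08; 62N01

## 1 Introduction

Consider a covariate $X\in\mathbb R^d$ and a lifetime $Y$, possibly on a logarithmic scale, linked by
$$Y=m(X)+e .$$
A kernel M-estimator of $m(x)$ is a zero in $\theta$ of $\sum_iK((X_i-x)/h)\,\psi(Y_i-\theta)$. A nonlinear $\psi$ is meant to protect against outliers, and Huber (1964) made this aim precise. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, fix $0<\varepsilon<1$, and put
$$\mathcal F=\{(1-\varepsilon)\Phi+\varepsilon H:\ H\text{ a continuous symmetric distribution function}\}.$$
Huber proved that
$$\inf_\psi\sup_{F\in\mathcal F}\frac{\int\psi^2dF}{(\int\psi'dF)^2}=\sup_{F\in\mathcal F}\inf_\psi\frac{\int\psi^2dF}{(\int\psi'dF)^2}=\frac1{J_H},\qquad J_H=(1-\varepsilon)(2\Phi(k)-1),\tag{1.1}$$
where $k$ solves $2\varphi(k)/k-2\Phi(-k)=\varepsilon/(1-\varepsilon)$. The minimax score is $\psi_H(y)=\max(-k,\min(y,k))$. The least favourable density $f_H$ equals $(1-\varepsilon)\varphi$ on $[-k,k]$ and satisfies $-f_H'/f_H=\psi_H$. Tsybakov (1982) and Härdle (1984) brought this theory to kernel smoothing.

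Kernel M-estimators were adapted to truncated data by Wang and Liang (2012), and to censored data by Lemdani and Ould Saïd (2017). Benseradj and Guessoum (2023) treated $\alpha$-mixing LTRC data and obtained the asymptotic variance
$$\frac{\mu\int K^2}{v(x)}\;\frac{\mathbb E\big[\psi^2(Y-m(x))/\{L(Y)\overline G(Y)\}\mid X=x\big]}{\big(\mathbb E[\psi'(Y-m(x))\mid X=x]\big)^2}.\tag{1.2}$$
Here $L$ and $G=1-\overline G$ are the truncation and censoring distribution functions, $v$ is the density of $X$, and $\mu$ is the probability of being observed.

These works take $\psi$ as given, but (1.2) shows that it cannot be borrowed from complete data. Let $\psi$ be odd, nondecreasing and nonconstant, with bounded derivative. Concentrate $H$ near $\pm y$ and let $y\to\infty$. If $L\overline G$ tends to zero at either end of the line, then (1.2) tends to infinity. By Huber's criterion none of these estimators is robust, not even the one built on $\psi_H$.

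We therefore ask which score should be used, and what accuracy can then be guaranteed. We work with the class $\mathcal F$, with independent truncation and censoring, and with $L\overline G$ continuous and positive. There are four results.

1. The identity (1.1) has an exact counterpart for every such $L$ and $G$, once the censored records carry a score of their own. The minimax score is unique, and truncation forces it to redescend (Theorem 3.1).
2. The solution is explicit under truncation alone. For normal or logistic truncation times, the least favourable contamination has bounded support. Under censoring alone, $f_H$ remains least favourable for every censoring law carried by $[m(x),\infty)$, although the score changes (Theorem 3.2).
3. For Hölder exponents at most one and under a polynomial mixing condition, the value of this game gives the exact local asymptotic minimax risk among all estimators (Theorem 3.3). The risk is the overshoot and undershoot probability of Huber (1968).
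4. For one-sample product-limit M-estimators, the identity survives censoring, but an arbitrarily light truncation can destroy it (Theorem 3.4).

When truncation and censoring are both present, the minimax score is characterized by a concave program; we do not have a closed form.

M-estimation from incomplete data was studied by Reid (1981), James (1986) and Wang (1999) for one sample, and by Ritov (1990) and Lai and Ying (1994) for linear regression. Salibian-Barrera and Yohai (2008) considered breakdown points. We are not aware of an earlier solution of the minimax variance problem under random truncation or censoring. The closest results we know are those of Collins (1976), where redescent is imposed to guard against asymmetric tails, and of Sacks and Ylvisaker (1982), who showed that the minimax property can fail for L- and R-estimators.

Several ideas are borrowed. Scores for censored records come from augmented weighting (Robins and Rotnitzky 1992) and unbiased transformations (Fan and Gijbels 1994). The kernel and the two-point bound follow Sacks and Ylvisaker (1978) and Donoho (1994). Lemma 4.3 adapts the projection argument of Csiszár (1975). The concave majorant in Theorem 3.2 is a device from optimal stopping (Dayanik and Karatzas 2003).

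Section 2 defines the scores and the estimator. Section 3 contains the assumptions and the results, which are proved in Section 4. Two lemmas on mixing sequences are placed in the Appendix.

## 2 Model and Estimator

Given $X=u$, the error $e$ has law $F_u\in\mathcal F$. Only measurability is required of $u\mapsto F_u$. The truncation time $T$ and the censoring time $W$ are independent of each other and of $(X,Y)$. Put $Z=Y\wedge W$ and $\delta=\mathbb I_{\{Y\le W\}}$. The record $(X,Z,T,\delta)$ is observed only if $T\le Z$, and $\mu=\mathbb P(T\le Z)$.

We write $\mathbb P,\mathbb E$ for the population and $\mathbf P,\mathbf E$ for the observed sequence $(X_i,Z_i,T_i,\delta_i)$, $1\le i\le n$. Absence of truncation means $T\equiv-\infty$ and $L\equiv1$. Absence of censoring means $W\equiv\infty$ and $G\equiv0$.

Set
$$w=L\overline G,\qquad d\nu=L\,dG .$$
Under Assumption A below, $w$ is continuous and positive. For a function $\zeta(Z,\delta)=\delta a(Z)+(1-\delta)b(Z)$, independence gives
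$$\mathbb E\big[\mathbb I_{\{T\le Z\}}\zeta(Z,\delta)\mid X,\,Y=y\big]=w(y)a(y)+B(y),\qquad B(y):=\int_{-\infty}^yb\,d\nu .\tag{2.1}$$

Let $\mathcal O$ be the set of odd $C^\infty$ functions whose derivative has compact support. A *score* is a pair $(\psi,b)\in\mathcal O\times C_c^\infty$ such that $\psi(\infty)=\int b\,d\nu$, and such that $\psi(\infty)=0$ if truncation is present. Let $\mathcal S$ be the set of scores. For a location $\theta$, define
$$a_\theta(z)=\frac{\psi(z-\theta)-B(z)}{w(z)},\qquad\zeta_\theta(Z,\delta)=\delta a_\theta(Z)+(1-\delta)b(Z),\tag{2.2}$$
$$q(y)=(wa_\theta^2)(\theta+y)+\int_{-\infty}^{\theta+y}b^2d\nu,\qquad\tilde q(y)=\frac{q(y)+q(-y)}2 .\tag{2.3}$$
The conditions on $\psi(\infty)$ make $\zeta_\theta$ bounded, and $q$ bounded and uniformly continuous.

At $Y=\theta+y$, the expectation (2.1) equals $\psi(y)$ for $\zeta_\theta$ and $q(y)$ for $\zeta_\theta^2$. Thus $\zeta_\theta$ is an unbiased estimating function for every symmetric error law. Its variance factor is
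$$V(\psi,b;F)=\frac{\int q\,dF}{(\int\psi'dF)^2},$$
taken to be infinite if the denominator vanishes. For $b=0$ this is the second factor of (1.2). The *guaranteed information* of a score is the concave functional
$$\mathcal J(\psi,b)=\inf_{F\in\mathcal F}\int(2\psi'-q)\,dF=(1-\varepsilon)\int(2y\psi-q)\,\varphi\,dy+\varepsilon\inf_y\,(2\psi'-\tilde q)(y).\tag{2.4}$$
Since $A^2/Q\ge2A-Q$ for $Q>0$, we have
$$1/V(\psi,b;F)\ge\mathcal J(\psi,b)\qquad\text{for all }F\in\mathcal F.\tag{2.5}$$
Multiplying $w$, $\nu$ and $\psi$ by one positive constant leaves $\zeta_\theta$ unchanged and multiplies $\mathcal J$ by that constant. So $w$ and $\nu$ need only be estimated up to a common factor.

**The estimator.** Fix $x$, constants $t,M>0$ and $0<\beta\le1$, a compact interval $\Theta$ of length $|\Theta|$, and a point $z_0\in\Theta$. Put
$$\tau_n=t\,n^{-\beta/(2\beta+d)},\qquad h=(\tau_n/M)^{1/\beta},\qquad K(s)=(1-|s|^\beta)_+,\qquad K_i=K\Big(\frac{X_i-x}h\Big),$$
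and let $\kappa=\int K^2$ and $R_0=2/\{(1-\varepsilon)\varphi(|\Theta|+1)\}$.

Consider the pairs $(\psi,b)\in\mathcal O\times C_c^\infty$, with $\psi(\infty)=0$ if truncation is present or censoring is absent. Let $E_1\subset E_2\subset\cdots$ be finite-dimensional spaces of such pairs with dense union. Here convergence means uniform convergence of $(\psi',b)$ with supports in a fixed compact set.

Fix $j$, and choose an interval $\mathcal I=[z_-,z_+]$ whose interior contains $\Theta+[-R_0-1,R_0+1]$, as well as $\operatorname{supp}b$ and $\Theta+\operatorname{supp}\psi'$ for all $(\psi,b)\in E_j$. The interval is compact, except that $z_-=-\infty$ in the absence of truncation.

*Step 1: weights.* Let $C_n(z)=n^{-1}\sum_i\mathbb I_{\{T_i\le z\le Z_i\}}$ and $H_{ln}(z)=n^{-1}\sum_i\mathbb I_{\{Z_i\le z,\,\delta_i=l\}}$ for $l=0,1$. On $\mathcal I$, set
$$\Lambda_n(z)=\int_{z_0}^z\frac{dH_{1n}}{C_n},\qquad\widehat w=\frac{C_ne^{\Lambda_n}}{C_n(z_0)},\qquad d\widehat\nu=\frac{e^{\Lambda_n}\,dH_{0n}}{C_n(z_0)} .$$
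These estimate $w^\circ=w/w(z_0)$ and $\nu^\circ=\nu/w(z_0)$. If $C_n$ has a zero in $\mathcal I$, the estimator is set to $z_0$.

*Step 2: pilot.* Let $\widehat g(y)=(nh^d)^{-1}\sum_iK_i\delta_i(1-|Z_i-y|)_+/\widehat w(Z_i)$. Let $\tilde\theta$ be the smallest minimizer over $\Theta$ of $\max_{0\le s\le R_0}|\widehat g(\theta+s)-\widehat g(\theta-s)|$.

*Step 3: score.* Compute (2.2)–(2.4) with $\widehat w$ and $\widehat\nu$, setting $a_\theta=0$ outside $\mathcal I$. Call the results $\widehat\zeta_\theta$ and, at $\theta=\tilde\theta$, $\widehat{\mathcal J}$. Let $(\widehat\psi,\widehat b)$ solve the strictly concave program
$$\max\Big\{\widehat{\mathcal J}(\psi,b)-\frac1j\int(\psi'^2+b^2)\,dy:\ (\psi,b)\in E_j,\ \psi(\infty)=\int b\,d\widehat\nu\Big\}.\tag{2.6}$$

*Step 4: M-estimator.* With this score, $\widehat m_j(x)$ is a zero in $\Theta$, nearest to $\tilde\theta$, of
$$\widehat\Psi(\theta)=\frac1{nh^d}\sum_{i=1}^nK_i\,\widehat\zeta_\theta(Z_i,\delta_i).$$
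If there is no zero, $\widehat m_j(x)=\tilde\theta$.

## 3 Assumptions and main results

### 3.1 Assumptions

**A.** Either truncation is absent, or $L$ is a continuous distribution function with $L>0$ on $\mathbb R$. Either censoring is absent, or $G$ is a continuous distribution function with $G<1$ on $\mathbb R$.

**H.** $|m(u)-m(x)|\le M|u-x|^\beta$ for all $u$, where $0<\beta\le1$.

**M.** The observed sequence is stationary, and its marginal law is that of $(X,Z,T,\delta)$ given $T\le Z$. Its strong mixing coefficients satisfy $\alpha(l)\le C_0l^{-\lambda}$ with $\lambda>1+d/\beta$. For every $l\ge1$, the pair $(X_1,X_{1+l})$ has a density bounded by $C_0$.

**Comments on the Assumptions.** The errors have full support, so A is the usual identifiability condition. It holds for the normal truncation and exponential censoring simulated by Benseradj and Guessoum (2023). Assumptions H and M are needed only for Theorem 3.3, and their constants are fixed.

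### 3.2 Main results

#### 3.2.1 The minimax identity

Let $\mathcal F^\circ$ be the set of even $C^1$ densities $f$ with finite Fisher information such that $f\ge(1-\varepsilon')\varphi$ for some $\varepsilon'<\varepsilon$. For $f\in\mathcal F^\circ$ and an even $g\in C_c^\infty$, put $S(y)=\int_y^\infty f$, $\Gamma(y)=\int_y^\infty g$ and
$$I(f,g)=\int w(\theta+y)\frac{(g-f')^2}f(y)\,dy+\int\frac{(f+\Gamma)^2}S(z-\theta)\,d\nu(z).$$
This is the information in the LTRC data when the location moves and, at the same time, the shape moves in the direction $g$. By the Cauchy–Schwarz inequality, $I(f,g)\le\int(g-f')^2/f<\infty$.

The minimax score need not be smooth. A *generalized score* is a measurable pair $(\psi,b)$, with $\psi$ odd and $\int q\varphi<\infty$, such that for some constant $c$
$$2\psi'\ge\tilde q-c\quad\text{in the sense of distributions.}\tag{3.1}$$
For such a pair, $\mathcal J$ is defined by the last expression in (2.4), with the infimum replaced by minus the least admissible $c$.

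**Theorem 3.1.** *Under Assumption A, the following hold for every $\theta\in\mathbb R$ and $0<\varepsilon<1$.*

*(i) The number $J=J(\theta,L,G):=\inf_{f,g}I(f,g)$ is positive and equals $\sup_{\mathcal S}\mathcal J$.*

*(ii) We have*
$$\inf_{(\psi,b)\in\mathcal S}\ \sup_{F\in\mathcal F}V(\psi,b;F)=\sup_{F\in\mathcal F}\ \inf_{(\psi,b)\in\mathcal S}V(\psi,b;F)=\frac1J .$$

*(iii) Up to null sets, exactly one generalized score $(\psi^*,b^*)$ maximizes $\mathcal J$, and $\mathcal J(\psi^*,b^*)=J$. The function $\psi^*$ is bounded. If truncation is present, then $\psi^*(y)\to0$ as $|y|\to\infty$.*

We call $(\psi^*,b^*)$ the *minimax score*. We call $F\in\mathcal F$ *least favourable* if $\inf_{\mathcal S}V(\cdot\,;F)=1/J$.

#### 3.2.2 Explicit solutions

Both solutions involve the harmonic mean
$$p(y)=\frac{2\,w(\theta+y)\,w(\theta-y)}{w(\theta+y)+w(\theta-y)} .$$

**Theorem 3.2.** *Let Assumption A hold.*

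*(i) **Truncated data.** Suppose that censoring is absent. For $c>0$, let $\omega$ be the even solution of $4(p\omega')'=c\omega$ with $\omega(0)=1$, and put $s(y)=\int_0^y(p\omega^2)^{-1}$. Let $U$ be the least concave majorant of $\sqrt{(1-\varepsilon)\varphi}/\omega$, viewed as a function of $s$. There is a $c>0$ for which $f^*=(\omega\,U\circ s)^2$ is a least favourable density, and*
$$\psi^*=-p\,\frac{f^{*\prime}}{f^*},\qquad J=\int p\,\frac{(f^{*\prime})^2}{f^*}\,dy .$$
*Suppose moreover that $p$ is $C^1$, with $y^2p(y)\to0$ and $yp'(y)\to0$ at infinity, as for normal or logistic $L$. Then $f^*=(1-\varepsilon)\varphi$ and $\psi^*(y)=y\,p(y)$ for all large $|y|$.*

*(ii) **Censored data.** Suppose that truncation is absent and $G(\theta)=0$. Then $f_H$ is least favourable, whatever $G$ is. Let $r$ be the hazard rate of $f_H$. For $y\ge0$,*
$$\psi^*(y)=\int_0^{y\wedge k}p(s)\,ds-\int_0^{y\wedge k}(r(s)-s)\,dp(s),\qquad b^*(\theta+y)=r(0)+\int_0^y(2-p)\,dr,$$
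*and*
$$J=J_H-\int_0^k\frac{2G(\theta+y)}{2-G(\theta+y)}\,(r(y)-y)^2f_H(y)\,dy .$$

For complete data $p\equiv1$, and we recover $\psi^*=\psi_H$ and $J=J_H$.

#### 3.2.3 Minimax risk among all estimators

The risk of an estimator $\tilde m$ is
$$\mathcal R_n(\tilde m,\mathbf P)=\max\big\{\mathbf P(\tilde m>m(x)+\tau_n),\ \mathbf P(\tilde m<m(x)-\tau_n)\big\}.$$
Fix a model satisfying A, H and M, and mark its ingredients with the index $0$. Suppose that $v_0$ is continuous and positive at $x$, that $(\sup v_0/\mu_0)^2<C_0$, and that $\theta_0=m_0(x)$ is interior to $\Theta$. For $0<\eta<1$, let $\mathcal P(\eta)$ consist of all models satisfying A, H and M with
$$|m(x)-\theta_0|+|\mu-\mu_0|+\sup|v-v_0|+\sup|L-L_0|+\sup|G-G_0|\le\eta .$$
The laws $F_u$ are not required to be close to those of the central model.

**Theorem 3.3.** *In this setting, let*
$$\Delta^2=\kappa\,t^{2+d/\beta}M^{-d/\beta}\,\frac{v_0(x)}{\mu_0}\,J(\theta_0,L_0,G_0).$$

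*(i) For every $\eta$, with the infimum taken over all estimators,*
$$\liminf_{n\to\infty}\ \inf_{\tilde m}\ \sup_{\mathcal P(\eta)}\mathcal R_n(\tilde m,\mathbf P)\ge1-\Phi(\Delta).$$

*(ii) The estimators of Section 2 satisfy*
$$\lim_{j\to\infty}\ \lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{\mathcal P(\eta)}\mathcal R_n(\widehat m_j(x),\mathbf P)=1-\Phi(\Delta).$$

**Remark 3.1.** The proof of (i) uses only independent observations with $L=L_0$ and $G=G_0$. Hence neither the dependence allowed by M nor ignorance of $L$ and $G$ increases the minimax risk.

#### 3.2.4 The one-sample problem

In regression the weights are estimated from all $n$ records, while $m(x)$ is estimated from about $nh^d$ of them. In the one-sample problem, both come from the same records. The usual M-estimator then solves $\int\psi(y-\theta)\,dF_n(y)=0$, where $F_n$ is the product-limit estimator. Where the central limit theorems of Akritas (2000) or Stute and Wang (2008) apply, its asymptotic variance per member of the population is
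$$V_{PL}(\psi;F)=\frac{N(\psi,F)}{(\int\psi'dF)^2},\qquad N(\psi,F)=\int\frac{(\psi-\bar\psi)^2(y)}{w(\theta+y)}\,dF(y),$$
where $\bar\psi(y)=\int_y^\infty\psi\,dF/(1-F(y))$.

**Theorem 3.4.** *Let Assumption A hold.*

*(i) If truncation is absent, then for every $\theta$*
$$\inf_{\psi\in\mathcal O}\sup_{F\in\mathcal F}V_{PL}=\sup_{F\in\mathcal F}\inf_{\psi\in\mathcal O}V_{PL}=\frac1J .$$

*(ii) If censoring is absent and $L$ is strictly increasing, then for all sufficiently large $\theta$*
$$\inf_{\psi\in\mathcal O}\sup_{F\in\mathcal F}V_{PL}>\sup_{F\in\mathcal F}\inf_{\psi\in\mathcal O}V_{PL}.$$

**Remark 3.2.** A large $\theta$ corresponds to light truncation. The two cases differ because, on symmetric laws, $N(\psi,\cdot)$ is concave under censoring and convex under truncation. The convex term is the cost of estimating $L$. It disappears in regression because $(T,W)$ is independent of the covariate, as in the model of Benseradj and Guessoum (2023).

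## 4 Auxiliary results and proofs

Except in Subsection 4.3, we translate $L$ and $G$ so that $\theta=0$. We fix an even smooth function $\chi$, nonincreasing on $[0,\infty)$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. We put $\chi_R(y)=\chi(y/R)$.

### 4.1 The minimax identity

Identify $\zeta$ with the pair $(a,b)$. For a law $F$ with survival function $S$, put
$$\langle\zeta_1,\zeta_2\rangle_F=\int a_1a_2\,w\,dF+\int b_1b_2\,S\,d\nu .$$
Then $\|\zeta\|_F^2=\int q\,dF$. We also use the density of $F$ as a subscript. Let
$$\zeta^{f,g}=\big((g-f')/f,\ (f+\Gamma)/S\big),$$
so that $I(f,g)=\|\zeta^{f,g}\|_f^2$.

Suppose that $\psi=wa+B$ is odd and bounded, that $b\in L^1(\nu)$, that $f'$ and $g$ are integrable, and that $g$ is even. Since $(f+\Gamma)(y)=\int_y^\infty(g-f')$, Fubini's theorem gives
$$\langle\zeta,\zeta^{f,g}\rangle_f=\int\psi\,(g-f')=-\int\psi f' .\tag{4.1}$$

**Lemma 4.1.** *Let a generalized score satisfy (3.1). Then $c\ge0$, $\psi^2\le c$ and $b\in L^2(\nu)$. With $l=\int b\,d\nu$,*
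$$l^2+\int b^2d\nu\le2c .\tag{4.2}$$
*If truncation is present, then $l=0$ and, up to a null set, $\psi(y)\to0$ as $|y|\to\infty$.*

**Proof.** We have $w(y)+\nu(-\infty,y]\le L(y)$. The Cauchy–Schwarz inequality applied to $\psi=wa+B$ therefore gives
$$\psi^2\le Lq\le q .\tag{4.3}$$
Hence $2\psi'\ge\psi^2-c$. By Jensen's inequality, every mollification $z$ of $\psi$ satisfies $2z'\ge z^2-c$. If $z^2>c$ at some point, then $z$ blows up in finite forward or backward time. Thus $c\ge0$ and $\psi^2\le c$.

Integrating (3.1) now gives
$$\int_0^R\tilde q\le cR+O(1).\tag{4.4}$$
By (2.3) and (4.3),
$$2\tilde q(y)\ge\psi^2(y)+\int_{-\infty}^yb^2d\nu,\tag{4.5}$$
so $b\in L^2(\nu)$. Without censoring, $\nu=0$ and (4.2) is trivial. With censoring, $w(y)\to0$ as $y\to\infty$, and $(\psi-B)^2\le2w\tilde q$. So (4.4) yields $R^{-1}\int_0^R(\psi-l)^2\to0$. Averaging (4.5) over $[0,R]$ then gives (4.2).

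Finally, let truncation be present. We may assume $c>0$, since otherwise $\psi=0$. With $\gamma=2L(-R)$, (4.3) gives $2\psi'\ge\psi^2/\gamma-c$ on $(R,\infty)$. Mollifications $z$ of small width satisfy the same inequality on $(R+1,\infty)$. There $z\le\sqrt{\gamma c}$, because $z$ does not blow up. Also $2z'\ge c$ wherever $z\le-\sqrt{2\gamma c}$, so $z\ge-\sqrt{2\gamma c}$ beyond $R+1+2/\sqrt c$. Since $\gamma\to0$ as $R\to\infty$, we get $\psi\to0$, and hence $l=0$. $\square$

**Lemma 4.2.** *Every generalized score satisfies $\mathcal J(\psi,b)\le\sup_{\mathcal S}\mathcal J$.*

**Proof.** We make three modifications, each of which lowers $\mathcal J$ by an arbitrarily small amount at most.

*Smoothing $b$.* For $0<\gamma<1$, take $b_1\in C_c^\infty$ with $\int b_1d\nu=\int b\,d\nu$ and $\int(b_1-b)^2d\nu\le\gamma^2$. Then
$$(B_1-B)^2(y)\le\gamma^2\min\{\nu(-\infty,y],\nu(y,\infty)\}\le\gamma^2\min\{L(y),\overline G(y)\}\le C\gamma^2w(y),$$
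because $\max(L,\overline G)\ge\min\{L(0),\overline G(0)\}$. At each point, $\sqrt q$ is a seminorm of $(\psi,b)$. So the function $q_1$ associated with $(\psi,b_1)$ satisfies $q_1\le(1+\gamma)q+C\gamma$. Consequently $(\psi,b_1)/(1+\gamma)$ is a generalized score, with guaranteed information at least $\mathcal J(\psi,b)/(1+\gamma)-C\gamma$. We may thus assume that $b\in C_c^\infty$. Let $c$ and $l$ refer to this new pair.

*Flattening the tails.* Let $\psi_R=\chi_R\psi+(1-\chi_R)\,l\operatorname{sign}(y)$, where $[-R,R]$ contains the support of $b$. For $|y|\ge R$, the function $\tilde q$ of the pair $(l\operatorname{sign},b)$ equals
$$\frac12\Big(\int b^2d\nu+\frac{l^2}{w(-|y|)}\Big).$$
This is at most $c+o(1)$ as $R\to\infty$. Indeed, (4.2) holds, and $l\ne0$ occurs only without truncation, in which case $w(-\infty)=1$.

Since $\tilde q(y)$ is convex in the value $\psi(y)$ and $\psi$ is bounded,
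$$2\psi_R'-\tilde q_R\ge\chi_R(2\psi'-\tilde q)-(1-\chi_R)(c+o(1))-O(1/R)\ge-c-o(1).$$
The integral against $\varphi$ in (2.4) converges by dominated convergence.

*Smoothing $\psi$.* Convolve $\psi_R$ with an even mollifier of small width. Nothing changes outside a compact set. On that set, $\tilde q(y)$ is a jointly continuous function of $y$ and of the bounded value $\psi(y)$, and it is convex in the latter. By Jensen's inequality, the new $\tilde q$ is at most the mollified old one plus $o(1)$, uniformly. So (3.1) persists with $c+o(1)$, and the integral against $\varphi$ again converges. The resulting pair lies in $\mathcal S$. $\square$

**Lemma 4.3.** *There is a generalized score with $\mathcal J(\psi^*,b^*)\ge J$.*

**Proof.** Let $(f_s,g_s)=(1-s)(f_0,g_0)+s(f_1,g_1)$, where $f_0,f_1\in\mathcal F^\circ$, and write $\zeta_s$ and $I_s$ for the corresponding quantities. Each component of $\zeta_s$ is a pointwise weighted mean of those of $\zeta_0$ and $\zeta_1$. The variance decomposition and $I_s\ge J$ give
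$$(1-s)\|\zeta_0-\zeta_s\|_{f_0}^2+s\|\zeta_1-\zeta_s\|_{f_1}^2=(1-s)I_0+sI_1-I_s\le(1-s)(I_0-J)+s(I_1-J).\tag{4.6}$$
Note also that $\|\cdot\|_f^2\ge(1-\varepsilon)\|\cdot\|_\varphi^2$ for $f\in\mathcal F^\circ$.

Take a minimizing sequence with $I(f^i,g^i)\le J+i^{-2}$. By (4.6) with $s=1/2$, the sequence $\zeta^{f^i,g^i}$ is Cauchy for $\|\cdot\|_\varphi$. Let $\zeta^*=(a^*,b^*)$ be its limit, and put $\psi^*=wa^*+B^*$.

Now fix $(f,g)$. Apply (4.6) with $(f_0,g_0)=(f^i,g^i)$, $(f_1,g_1)=(f,g)$ and $s=1/i$. The first term on the left shows that $\zeta_s\to\zeta^*$ for $\|\cdot\|_\varphi$. The second term and Fatou's lemma then give $\|\zeta^{f,g}-\zeta^*\|_f^2\le I(f,g)-J$, that is,
$$2\langle\zeta^*,\zeta^{f,g}\rangle_f-\|\zeta^*\|_f^2\ge J .\tag{4.7}$$

The left side of (4.7) is linear in $(f,g)$. By Fubini's theorem, the part involving $g$ is $2\int\psi^*g$; here $b^*$ is $\nu$-integrable on left half-lines because $\|\zeta^*\|_\varphi<\infty$. Since $g$ may be multiplied by any real number, this part vanishes for all even $g\in C_c^\infty$. Hence $\psi^*$ is odd.

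Let $D$ be the left side of (4.7) at $(\varphi,0)$. Take $g=0$ and $f=(1-\varepsilon')\varphi+\varepsilon'\xi$, where $\xi\in C_c^\infty$ is an even density. Letting $\varepsilon'\uparrow\varepsilon$ gives
$$(1-\varepsilon)D+\varepsilon\int(-2\psi^*\xi'-\tilde q^*\xi)\ge J .$$
The distribution $2\psi^{*\prime}-\tilde q^*$ is even, so this is (3.1) with $c=\{(1-\varepsilon)D-J\}/\varepsilon$. By Lemma 4.1 we may now use (4.1), which gives $D=\int(2y\psi^*-q^*)\varphi$. Therefore $\mathcal J(\psi^*,b^*)\ge(1-\varepsilon)D-\varepsilon c=J$. $\square$

**Proof of Theorem 3.1.** By (4.1) and the Cauchy–Schwarz inequality,
$$V(\psi,b;f)\ge1/I(f,g)\qquad\text{for all }(\psi,b)\in\mathcal S,\ f\in\mathcal F^\circ .\tag{4.8}$$
With (2.5), this gives $\sup_{\mathcal S}\mathcal J\le J$. By Lemmas 4.2 and 4.3, equality holds, and $(\psi^*,b^*)$ is a maximizer among generalized scores.

For $\psi=\chi_R\tanh$ with $R$ large,
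$$\inf_{F\in\mathcal F}\int\psi'dF=(1-\varepsilon)\int\psi'\varphi+\varepsilon\min\psi'>0,\tag{4.9}$$
because $\min\psi'\ge-C/R$. A small positive multiple of $(\psi,0)$ therefore has $\mathcal J>0$. This proves (i).

By (2.5) and (i), $\inf\sup V\le1/J$. By (4.8), $\sup\inf V\ge1/J$. This proves (ii).

The least constant in (3.1) is convex in $(\psi,b)$, and $\int q\varphi=\|\zeta\|_\varphi^2$ is strictly convex. So the maximizer is unique. The rest of (iii) is contained in Lemma 4.1. $\square$

### 4.2 Explicit solutions

**Lemma 4.4.** *Let $F\in\mathcal F$ have a locally absolutely continuous density $f$. Let a generalized score $(\psi,b)$ satisfy (3.1) with equality on the open set $\{f>(1-\varepsilon)\varphi\}$. Suppose that $\psi f'$ is integrable, that*
$$-\int\psi f'=\int qf=:J_0<\infty,$$
*and that $V(\cdot\,;F)\ge1/J_0$ on $\mathcal S$. Then $J=J_0$, the law $F$ is least favourable, and $(\psi,b)$ is the minimax score.*

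**Proof.** The positive measure $\varrho=2\psi'-\tilde q+c$ is carried by $\{f=(1-\varepsilon)\varphi\}$. Test it against $\chi_R\varphi$ and $\chi_Rf$, and let $R\to\infty$. Since $\psi$ is bounded, this gives
$$\mathcal J(\psi,b)\ge(1-\varepsilon)\int\varphi\,d\varrho-c=\int f\,d\varrho-c=\int(-2\psi f'-qf)=J_0 .$$
Thus $J\ge J_0$, while Theorem 3.1(ii) gives $J\le J_0$. $\square$

**Proof of Theorem 3.2(i).** Here $\tilde q=\psi^2/p$ and $0<p\le1$. Put $u_0=\sqrt{(1-\varepsilon)\varphi}$, and minimize
$$\mathcal E(u)=4\int pu'^2\qquad\text{subject to}\qquad u\ge u_0,\quad\int u^2\le1 .$$
By convexity and weak compactness, an even minimizer $u$ exists. Since $\int u_0^2<1$, there is a multiplier $c\ge0$ such that $u$ minimizes $\mathcal E(u)+c\int u^2$ subject to $u\ge u_0$, and $c(\int u^2-1)=0$.

The functions $\max\{u_0,u_0(0)\chi_R\}$ have energy tending to $0$, whereas $\mathcal E(u)>0$. Hence $c>0$ and $\int u^2=1$. The variational inequality says that $cu-4(pu')'$ is a positive measure carried by the contact set $\{u=u_0\}$.

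Put $f=u^2$ and $\psi=-2pu'/u$. Then
$$2\psi'-\frac{\psi^2}p+c=\frac{cu-4(pu')'}u,\qquad-\int\psi f'=\int\frac{\psi^2}pf=\mathcal E(u).$$
For every score $\psi_1$, the Cauchy–Schwarz inequality gives $(\int\psi_1'f)^2\le\mathcal E(u)\int\psi_1^2f/p$. Lemma 4.4 now yields the formulas for $\psi^*$ and $J$.

Regard $U=u/\omega$ as a function of $s$. We have
$$\frac{dU}{ds}=\omega\,pu'-u\,p\omega',\qquad\frac d{dy}\frac{dU}{ds}=\omega\Big\{(pu')'-\frac c4u\Big\}.\tag{4.10}$$
So $U$ is concave, and it is affine off the contact set. It is also even and positive. Since $\omega\ge1$ and $u\in L^2$, it tends to $0$ at both ends. Hence the range of $s$ is a bounded interval $(-s_\infty,s_\infty)$, and $U$ is the least concave majorant of $u_0/\omega$.

For the last assertion, let $u_1=e^{-y^2/2}$. The conditions on $p$ give $(pu_i')'/u_i\to0$ for $i=0,1$. By the computation (4.10), both $u_0/\omega$ and $u_1/\omega$ are strictly concave in $s$ for large $y$. In that region there can be no gap between two contact points.

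It remains to exclude a half-line without contact. On such a half-line, $U$ would be a multiple of $s_\infty-s$. The positive concave function $u_1/\omega$ dominates a positive multiple of $s_\infty-s$. This would give $u\le Cu_1=o(u_0)$, which is impossible. $\square$

**Proof of Theorem 3.2(ii).** Let $f=f_H$ and $y\ge0$. Then $p=2\overline G/(1+\overline G)$, so $p(0)=1$, $p$ is nonincreasing, and $\overline G(2-p)=p$. Moreover $r'=r(r-\psi_H)$ and $\psi_H\le r\le k$, with $r=k$ on $[k,\infty)$.

Put $P(y)=r(0)+\int_0^yp\,dr$. The functions in the statement are
$$\psi=P-p(r-\psi_H),\qquad b=2r-P .$$
Put $a=2\psi_H-\psi$, so that $b-a=(2-p)(r-\psi_H)$. Integration by parts gives $B=P-\overline Gb$, and therefore $\overline Ga+B=\psi$. Thus $a$ is the function in (2.2). On the negative half-line, $a=\psi$.

We have $d\psi=p\,d\psi_H-(r-\psi_H)\,dp\ge0$. Differentiate $2\tilde q=\psi^2+\overline Ga^2+\int_0^yb^2dG$, using $d\psi=\overline G\,da+(b-a)\,dG$. This gives
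$$2\,d\tilde q=4\psi_H\,d\psi+(b-a)^2dG\ge0 .$$
Both $d\psi$ and $d\tilde q$ vanish on $(k,\infty)$. So (3.1) holds with $c=\tilde q(k)$, with equality for $|y|>k$.

Next, $(PS)'=-\psi f$ on $(0,\infty)$. Hence $\zeta=\zeta^{f,g}$, up to a $\nu$-null set, for the even integrable function $g(y)=(\psi_H-\psi)(|y|)\,f(y)$. By (4.1), $\int qf=-\int\psi f'=:J_0$. By (4.1) and the Cauchy–Schwarz inequality, $V(\cdot\,;f)\ge1/J_0$ on $\mathcal S$. Lemma 4.4 applies.

Finally, $J_0=2\int_0^kf\,d\psi$, and $\{(r-y)f\}'=\{(r-y)^2-1\}f$ on $(0,k)$. Integrating by parts, with $p(0)=1$ and $r(k)=k$, we get
$$J_0=2\int_0^kf-2\int_0^k(1-p)(r-y)^2f .$$
Since $2\int_0^kf=J_H$ and $1-p=G/(2-G)$, this is the stated formula. $\square$

### 4.3 Minimax risk

We use Le Cam's second lemma in the following form (see Bickel et al. 1993, Appendix A.9). Suppose that $\sqrt{dQ_n/dP_n}=1+\xi_n/2+\rho_n$, where under $P_n$ the variable $\xi_n$ is centred, $nE\xi_n^2\to\sigma^2$, the Lindeberg condition holds, and $nE\rho_n^2\to0$. Then the log-likelihood ratio of $n$ independent observations is $\sum_i\xi_{ni}-\sigma^2/2+o_P(1)$.

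**Proof of Theorem 3.3(i).** Fix $f\in\mathcal F^\circ$, an even $g\in C_c^\infty$, and $t'>t$. Define $\tau_n'$ and $h'$ from $t'$, and put
$$s(u)=(\tau_n'-M|u-x|^\beta)_+,\qquad f_s(y)=(f+sg)(y-s).$$
We construct three models $\mathbf P_+,\mathbf P_-,\mathbf P_*$ with independent observations, $L=L_0$ and $G=G_0$. Up to normalization, the law of $(X,Y)$ is as follows.

- On $|u-x|\le h'$, its density is $v_0(u)f_{\pm s(u)}(y-\theta_0)$ under $\mathbf P_\pm$, and $v_0(u)f(y-\theta_0)$ under $\mathbf P_*$.
- Elsewhere, all three use the central design and error laws. The regression value is $m_0(u)$ clipped to the interval with endpoints $\theta_0\pm(M|u-x|^\beta-\tau_n')$.

For small $|s|$, the density proportional to $f+sg$ belongs to $\mathcal F$. The regression functions satisfy H, with $m_\pm(x)=\theta_0\pm\tau_n'$. Also $v_\pm\to v_0$ uniformly and $\mu_\pm\to\mu_0$. So $\mathbf P_\pm\in\mathcal P(\eta)$ for large $n$.

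Since $f$ has finite Fisher information, $s\mapsto\sqrt{f_s}$ is differentiable in $L^2$ at $0$, with derivative $(g-f')/(2\sqrt f)$. Let $S_s(y)=\int_y^\infty f_s$. The function $s\mapsto\sqrt{S_s(y)}$ is differentiable at $0$ for each $y$, and its difference quotients are bounded uniformly in $y$. It is therefore differentiable in $L^2$ of any finite measure.

The likelihood of a record depends on $s$ only through the factor $f_s(Z-\theta_0)^\delta S_s(Z-\theta_0)^{1-\delta}$ and a normalizing constant. The normalizing constants of the three models differ by $O(\tau_nh^d)=o(n^{-1/2})$. Hence Le Cam's lemma applies to $\mathbf P_\pm$ against $\mathbf P_*$, with $\xi_n$ the centred version of $\pm s(X)\zeta^{f,g}(Z-\theta_0,\delta)$ and
$$\sigma^2=\kappa\,t'^{\,2+d/\beta}M^{-d/\beta}\,v_0(x)\,I(f,g)/\mu_0 .$$
The Lindeberg condition holds because $\sup s\to0$ and $I(f,g)<\infty$.

The two likelihood ratios thus converge jointly in law to $\exp(\pm\xi-\sigma^2/2)$, where $\xi\sim\mathcal N(0,\sigma^2)$. Since $\tau_n'>\tau_n$, every estimator satisfies
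$$2\max_\pm\mathcal R_n(\tilde m,\mathbf P_\pm)\ge\mathbf P_-(\tilde m>\theta_0)+\mathbf P_+(\tilde m\le\theta_0).$$
The right side is at least the $\mathbf P_*$-expectation of the smaller likelihood ratio. By Fatou's lemma, its lower limit is at least $E\exp(-|\xi|-\sigma^2/2)=2(1-\Phi(\sigma))$. Now let $t'\downarrow t$ and $I(f,g)\downarrow J$. $\square$

**Proof of Theorem 3.3(ii).** In view of (i), only the upper bound is needed. Fix a large $j$. It suffices to bound the risk along an arbitrary sequence of models in $\mathcal P(\eta_n)$ with $\eta_n\to0$. Quantities without the index $0$ refer to these models.

Put $c_*=v_0(x)w_0(z_0)/\mu_0$. By (2.1), for bounded $\zeta=(a,b)$,
$$h^{-d}\,\mathbf E[K_1\zeta(Z_1,\delta_1)]=\int K(s)\,c_n(s)\,\mathbb E\Big[w^\circ(Y)a(Y)+\int_{-\infty}^Yb\,d\nu^\circ\ \Big|\ X=x+hs\Big]ds,\tag{4.11}$$
where $c_n(s)=w(z_0)v(x+hs)/\mu\to c_*$ uniformly for $|s|\le1$. The same formula holds with $K^2$ in place of $K$. Note that $nh^d\tau_n^2=t^{2+d/\beta}M^{-d/\beta}$ is constant and that $n^{-1/2}\log n=o(\tau_n)$.

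*1) The pilot is consistent.* By (4.11), Lemmas A.1 and A.2, and the Lipschitz property of $\widehat g$, we have $\widehat g=(c_*\int K)\,g_n+o_{\mathbf P}(1)$ uniformly on $\Theta+[-R_0,R_0]$. Here
$$g_n(y)=\int(1-|\theta_0+e-y|)_+\,d\bar F_n(e),$$
and $\bar F_n\in\mathcal F$ is the $K$-weighted mixture of the laws $F_{x+hs}$.

Every subsequence has a further subsequence along which $g_n\to g$ locally uniformly. The limit is symmetric about $\theta_0$ and satisfies $\int g\le1$. Moreover $g\ge2/R_0$ on $\theta_0+[-|\Theta|,|\Theta|]$.

Suppose that $g$ were also symmetric on $[\theta_1-R_0,\theta_1+R_0]$ about some $\theta_1\in\Theta$, say with $\theta_1>\theta_0$. Then $g(y)=g(y-2(\theta_1-\theta_0))$ on that interval. Iterating gives $g\ge2/R_0$ on $[\theta_1,\theta_1+R_0]$, which contradicts $\int g\le1$. So the limiting criterion vanishes only at $\theta_0$, and $\tilde\theta\to\theta_0$ in probability.

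*2) The score converges.* Let $\mathcal J^\circ$ and $q^\circ$ be computed from $(\theta_0,w_0^\circ,\nu_0^\circ)$. The limiting constraint $\psi(\infty)=\int b\,d\nu_0^\circ$ is void on $E_j$ if censoring is absent. Otherwise it is a nontrivial linear condition for large $j$. In either case, every pair in $E_j$ satisfying it is a limit of pairs satisfying the constraint in (2.6).

Along any convergent sequence of pairs satisfying the constraint in (2.6), the estimated function $q$ converges uniformly to $q^\circ$, by Lemma A.1 and part 1. The maximizers in (2.6) are bounded, because the criterion is $0$ at the origin and is at most $2\sup|\psi'|$ minus the penalty. Hence $(\widehat\psi,\widehat b)$ converges in probability to the unique maximizer $(\psi_j,b_j)$ of the limiting program.

Any score can be approximated from $\bigcup_jE_j$ within the limiting constraint: approximate it freely, then subtract a small multiple of one fixed element. The penalty tends to $0$ on each fixed pair. So Theorem 3.1(i) gives
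$$J_j:=w_0(z_0)\,\mathcal J^\circ(\psi_j,b_j)\longrightarrow J\qquad\text{as }j\to\infty .$$
Take $j$ so large that $J_j>0$, and put $A(u)=\int\psi_j'\,dF_u$ and $Q(u)=\int q^\circ dF_u$, where $q^\circ$ now belongs to $(\psi_j,b_j)$. For every $u$,
$$2A(u)-Q(u)\ge J_j/w_0(z_0)>0 .\tag{4.12}$$
In particular, $A$ is bounded away from $0$. So is $Q$, since $Q\ge(1-\varepsilon)\int q^\circ\varphi>0$.

*3) Expansion of $\widehat\Psi$.* Let $\theta_n=m(x)+\tau_n$. For $(\psi,b)\in E_j$, let $\Psi_n[\psi,b]$ be the analogue of $\widehat\Psi(\theta_n)$ computed with $w^\circ$ and $\nu^\circ$, still setting $a_\theta=0$ outside $\mathcal I$. Lemma A.1 gives
$$\widehat\Psi(\theta_n)=\Psi_n[\widehat\psi,\widehat b]+o_{\mathbf P}(\tau_n).$$
Write $\Psi_n=U_n+M_n$, where $M_n$ is the expectation for a fixed pair. Both terms are linear in $(\psi,b)$. By Lemma A.2, $U_n=O_{\mathbf P}(\tau_n)$ on a basis of $E_j$. Hence $U_n[\widehat\psi,\widehat b]=U_n[\psi_j,b_j]+o_{\mathbf P}(\tau_n)$.

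For $M_n$, the random variable inside the conditional expectation in (4.11) equals
$$\psi(Y-\theta_n)-\mathbb I_{\{Y>z_+\}}\Big(\psi(\infty)-\int b\,d\nu^\circ\Big).$$
At $(\widehat\psi,\widehat b)$, the second term is $o_{\mathbf P}(\tau_n)$, by the constraint in (2.6) and Lemma A.1. For the first term, the symmetry of $F_u$ gives
$$\mathbb E[\psi(Y-\theta_n)\mid X=u]=-(\theta_n-m(u))\int\psi'dF_u+O(\tau_n^2).$$
For $u=x+hs$ with $|s|\le1$, Assumption H gives $\tau_nK(s)\le\theta_n-m(u)\le2\tau_n$. So we may replace $\widehat\psi$ by $\psi_j$ at a cost of $o_{\mathbf P}(\tau_n)$. Since $A>0$, we obtain $\widehat\Psi(\theta_n)=O_{\mathbf P}(\tau_n)$ and
$$\widehat\Psi(\theta_n)\le U_n[\psi_j,b_j]-\tau_nc_*\int K^2(s)A(x+hs)\,ds+o_{\mathbf P}(\tau_n).\tag{4.13}$$

By Lemma A.2, (4.11) and the uniform continuity of $q^\circ$, the variable $U_n[\psi_j,b_j]$ is asymptotically normal, with variance
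$$\frac{c_*}{nh^d}\Big\{\int K^2(s)Q(x+hs)\,ds+o(1)\Big\}.$$
By (4.12),
$$\frac{(\int K^2A)^2}{\int K^2Q}\ge\int K^2(2A-Q)\ge\frac{\kappa J_j}{w_0(z_0)} .$$
Together with (4.13), this yields
$$\limsup_n\mathbf P\big(\widehat\Psi(\theta_n)>0\big)\le1-\Phi\big(\Delta\sqrt{J_j/J}\big).\tag{4.14}$$

*4) The root.* We have
$$\widehat\Psi'(\theta)=-\frac1{nh^d}\sum_iK_i\,\delta_i\,\frac{\widehat\psi'(Z_i-\theta)}{\widehat w(Z_i)} .$$
Thus $\widehat\Psi'(\theta_0)=-c_*\int K(s)A(x+hs)\,ds+o_{\mathbf P}(1)$. Also $\sup_\Theta|\widehat\Psi''|$ is below a fixed constant with probability tending to one. Hence, with probability tending to one, $\widehat\Psi'$ is below a negative constant on a fixed neighbourhood of $\theta_0$.

Since $\widehat\Psi(\theta_n)=O_{\mathbf P}(\tau_n)$, the function $\widehat\Psi$ has exactly one zero in that neighbourhood, and this zero tends to $\theta_0$. By part 1, it is $\widehat m_j(x)$. The events $\{\widehat m_j(x)>\theta_n\}$ and $\{\widehat\Psi(\theta_n)>0\}$ therefore coincide with probability tending to one, and (4.14) bounds the probability of overshoot. The same argument at $m(x)-\tau_n$ bounds the probability of undershoot. Finally, let $j\to\infty$. $\square$

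### 4.4 The one-sample problem

**Proof of Theorem 3.4(i).** Fix $\psi\in\mathcal O$ and $F\in\mathcal F$, and let $S=1-F$. The function $\psi-\bar\psi$ vanishes near $+\infty$, and $d\bar\psi=-(\psi-\bar\psi)\,dF/S$. Consider the influence function $\zeta^1=(a^1,b^1)$ of the Kaplan–Meier integral:
$$b^1(y)=-\int_{-\infty}^y\frac{\psi-\bar\psi}{\overline G\,S}\,dF,\qquad a^1=b^1+\frac{\psi-\bar\psi}{\overline G} .$$
Both functions are bounded. Integration by parts gives
$$\overline Ga^1+\int_{-\infty}^{\,\cdot}b^1dG=\psi,\qquad b^1S=\int_{\,\cdot}^\infty a^1dF,\qquad\int a^1\psi\,dF=N(\psi,F).$$
By the last two identities, $\langle\zeta^1,\zeta\rangle_F=N(\psi,F)$ for every bounded $\zeta$ with $\overline Ga+B=\psi$. By the first, this includes $\zeta=\zeta^1$. Hence
$$N(\psi,F)=\|\zeta^1\|_F^2\le\|\zeta\|_F^2,$$
so that $V_{PL}(\psi;F)\le V(\psi,b;F)$ for every score $(\psi,b)$. Applying (4.1) to $\zeta^1$ gives $V_{PL}(\psi;f)\ge1/I(f,g)$ for $f\in\mathcal F^\circ$. The claim now follows from Theorem 3.1. $\square$

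**Proof of Theorem 3.4(ii).** If $\psi(\infty)\ne0$, then placing $H$ near $\pm y$ and letting $y\to\infty$ gives $\sup_FV_{PL}=\infty$. Restricting the class of functions $\psi$ can only increase $\sup\inf V_{PL}$. So it suffices to prove the inequality for compactly supported $\psi\in\mathcal O$.

For such $\psi$, put $D(y)=\int_y^\infty\psi\,dF$, which is even and has compact support. Let $d\varpi=d(-1/L)$, a positive measure with full support and no atoms. Since $(\psi-\bar\psi)^2dF=\psi^2dF+d(D^2/S)$,
$$N(\psi,F)=\int\frac{\psi^2}p\,dF+\int\frac{D^2}S\,d\varpi .\tag{4.15}$$

Let $\overline{\mathcal F}$ be the weakly compact set obtained by allowing any symmetric $H$ on $[-\infty,\infty]$. The set $\mathcal F$ is dense in it, and (4.15) defines a continuous extension of $N(\psi,\cdot)$. The lower semicontinuous function
$$F\longmapsto\sup_\psi\Big\{2\int\psi'dF-N(\psi,F)\Big\}=\sup_\psi\frac1{V_{PL}(\psi;F)}$$
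attains its minimum $J_+$ at some $F^*=(1-\varepsilon)\Phi+\varepsilon H^*$. By (4.9), $J_+>0$. Since $N\ge\int\psi^2dF$, evaluation at $f_H$ gives
$$J_+\le J_H<1-\varepsilon .\tag{4.16}$$

For test functions supported in $[-R,R]$, we have $|\int\psi'dF^*|\le C_R(\int\psi^2dF^*)^{1/2}$; even parts contribute nothing to the left side. So the distributional derivative of the measure $F^*$ on $\mathbb R$ is a measure, absolutely continuous with respect to $F^*$. It follows that $F^*$ has a density $f^*$ on $\mathbb R$, and then that $f^*$ is continuous. Let $\Omega$ be the open set $\{f^*>(1-\varepsilon)\varphi\}$.

Suppose that the minimax identity holds. Then there are functions $\psi_i$ with
$$N(\psi_i,F)\le\big(1/J_++o(1)\big)\Big(\int\psi_i'dF\Big)^2\qquad\text{uniformly on }\overline{\mathcal F}.\tag{4.17}$$
Normalize them by $\int\psi_i'dF^*=J_+$. They then form a maximizing sequence for $2\int\psi'dF^*-N(\psi,F^*)$. By the parallelogram law, they converge for the Hilbert norm $N(\cdot,F^*)^{1/2}$, and hence in $L^2(F^*)$, to an odd function $\psi_\infty$. We have $N(\psi_\infty,F^*)=J_+$, and for every compactly supported $\psi\in\mathcal O$,
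$$N(\psi-\psi_\infty,F^*)=J_+-2\int\psi'dF^*+N(\psi,F^*).\tag{4.18}$$

*We claim that $\psi_\infty=0$ almost everywhere on $\Omega$.* Take an even $g\in C_c^\infty(\Omega)$ with $\int g=0$ and $\int\psi_\infty g'=0$. For small $|s|$, the law $dF_s=dF^*+sg\,dy$ belongs to $\overline{\mathcal F}$, and $\int\psi_i'dF_s\to J_+$. By (4.17) and Fatou's lemma,
$$N(\psi_\infty,F_s)\le J_+=N(\psi_\infty,F^*).\tag{4.19}$$

Let $D$ and $S$ refer to $(\psi_\infty,F^*)$, and put $D_g(y)=\int_y^\infty\psi_\infty g$ and $\Gamma(y)=\int_y^\infty g$. The first term of (4.15) is affine in $s$. The integrand of the second is $(D+sD_g)^2/(S+s\Gamma)$, whose second derivative in $s$ is
$$\frac{2(D_gS-D\Gamma)^2}{(S+s\Gamma)^3}\ge0 .$$
Since (4.19) holds for both signs of $s$, we must have $D_gS=D\Gamma$ almost everywhere for $\varpi$, and hence everywhere by continuity.

Add this relation at $y$ and at $-y$. The functions $D$ and $D_g$ are even, $S(y)+S(-y)=1$, and $\Gamma(y)+\Gamma(-y)=0$. So $D_g=0$, that is, $\psi_\infty g=0$ almost everywhere. The linear map $g\mapsto\psi_\infty g$ on even functions in $C_c^\infty(\Omega)$ therefore has rank at most two. If $\psi_\infty$ were nonzero on a subset of $\Omega$ of positive measure, three functions $g$ with disjoint supports would give rank three. The claim follows.

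By the claim and (4.15), $N(\psi-\psi_\infty,F^*)\ge\varepsilon\int\psi^2p^{-1}dH^*$. Insert this into (4.18). For $\psi$ supported in $[-R,R]$ we have $D^2/S\le\sup\psi^2$, and we obtain
$$J_+\ge(1-\varepsilon)\int\Big(2\psi'-\frac{\psi^2}p\Big)\varphi+2\varepsilon\min\psi'-\varpi[-R,R]\,\sup\psi^2 .$$
Choose $\psi$ equal to $y$ on a long interval and then returning slowly to zero, so that
$$(1-\varepsilon)\int(2\psi'-\psi^2)\varphi+2\varepsilon\min\psi'>J_H .$$
This is possible because the left side can be made arbitrarily close to $1-\varepsilon$, and the choice does not depend on $\theta$.

As $\theta\to\infty$, the translated truncation law gives $p\to1$ uniformly on $[-R,R]$ and $\varpi[-R,R]\to0$. So $J_+>J_H$ for all large $\theta$, which contradicts (4.16). $\square$

## Appendix

Both lemmas concern a sequence of models in $\mathcal P(\eta_n)$ with $\eta_n\to0$.

**Lemma A.1.** *We have*
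$$\sup_{z\in\mathcal I}\big(|\widehat w(z)-w^\circ(z)|+|\widehat\nu[z_-,z]-\nu^\circ[z_-,z]|\big)=O_{\mathbf P}(n^{-1/2}\log n).$$
*The same rate holds for $\sup_{z\in\mathcal I}|\int_{z_-}^zb\,d(\widehat\nu-\nu^\circ)|$, uniformly over functions $b$ of uniformly bounded size and variation.*

**Proof.** Let $S_Y$ be the population survival function of $Y$, which is continuous. The expectations of $C_n$, $H_{1n}$ and $H_{0n}$ satisfy
$$C=\mu^{-1}wS_Y,\qquad dH_1=-\mu^{-1}w\,dS_Y,\qquad dH_0=\mu^{-1}S_Y\,d\nu .$$
Hence $\Lambda(z)=\int_{z_0}^zdH_1/C=\log\{S_Y(z_0)/S_Y(z)\}$, and the population versions of $\widehat w$ and $\widehat\nu$ are $w^\circ$ and $\nu^\circ$.

The function $C$ has variation at most $2$. It is bounded below on $\mathcal I$ uniformly in large $n$, by A, H, the positivity of $v_0(x)$ and the bound $F_u\ge(1-\varepsilon)\Phi$ between measures.

For a stationary real sequence with continuous distribution function $F$ and empirical distribution function $F_n$, Rio (2017, Proposition 7.1) gives
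$$\mathbf E\sup|F_n-F|^2\le C_1\Big(1+\sum_l\alpha(l)\Big)\frac{\log^2n}n\qquad(n\ge2),$$
with an absolute constant $C_1$. Apply this to $\arctan Z_i+4\delta_i$ and, if truncation is present, to $T_i$. It follows that $C_n-C$ and $H_{ln}-H_l$ are uniformly $O_{\mathbf P}(n^{-1/2}\log n)$. Now
$$\Lambda_n-\Lambda=\int\Big(\frac1{C_n}-\frac1C\Big)dH_{1n}+\int\frac1C\,d(H_{1n}-H_1),$$
and integration by parts gives the same rate on $\mathcal I$. This settles $\widehat w$. The same decomposition, with the bounded monotone integrand $e^\Lambda$, settles $\widehat\nu$. One more integration by parts gives the last assertion. $\square$

**Lemma A.2.** *Let $\xi_i=K_i\,g_n(Z_i,\delta_i)$, where the functions $g_n$ are uniformly bounded. Then*
$$\operatorname{Var}\sum_{i=1}^n\xi_i=n\{\mathbf E\xi_1^2+o(h^d)\}.$$
*If $h^{-d}\mathbf E\xi_1^2$ is bounded away from zero, the standardized sum converges in law to $\mathcal N(0,1)$.*

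**Proof.** The density bound in M and the covariance inequality for bounded variables give
$$|\operatorname{Cov}(\xi_1,\xi_{1+l})|\le C\min(h^{2d},l^{-\lambda}).$$
The sum over $l\ge1$ is $O(h^{2d(1-1/\lambda)})$, which is $o(h^d)$ because $\lambda>2$. So the sum of the $\xi_i$ over any set of $n'$ indices has variance $n'\{\mathbf E\xi_1^2+o(h^d)\}$.

Split the indices into alternating large and small blocks, of lengths
$$p_n=\lfloor\sqrt{nh^d}/\log n\rfloor,\qquad q_n=\lfloor p_n/\log n\rfloor .$$
The small blocks and the remainder contain $o(n)$ indices, so they are negligible. Each centred large-block sum is bounded by $Cp_n=o(\sqrt{nh^d})$, so the Lindeberg condition holds.

By the inequality of Volkonskii and Rozanov (1959), replacing the large blocks by independent copies changes the characteristic function by at most $16(n/p_n)\alpha(q_n)$. Up to logarithmic factors, this bound is of order $n^{1-(1+\lambda)\beta/(2\beta+d)}$. It tends to zero because $\lambda>1+d/\beta$. $\square$
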